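# Turnover of Optimal Crowdsensing Teams under a Growing Quorum

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budget-limited robust crowdsensing, a task owner must hire at least $m$ of $d$ participants in every time slot, and the best team maximizes expected revenue per unit cost. Such teams are not nested: raising the quorum $m$ by one can force dismissals. We ask how many dismissals can be forced as $m$ grows from 1 to $d$, when prices and expected sensing values are fixed and known. For every fixed menu of $K$ prices, the worst case is $(K-1-o(1))d$ as $d\to\infty$. It remains $\Theta(Kd)$ for $2\le K\le 2^{c\sqrt{\log d}}$, where $c>0$ is a constant, and is therefore superlinear. It is nevertheless $O(d^{5/4})$ for arbitrary prices. If hired participants must be assigned to distinct sites within their reach, the worst case is $\Theta(d\min\{K,d^{1/3}\})$ for all $K\ge2$. Without site constraints and for polynomially bounded integer data, we compute optimal teams for all quorums in $\tilde O(d^{5/4})$ total time. The exact order for unrestricted prices without site constraints is left open, and we relate it in both directions to the halving-line conjecture.**

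## I. Introduction

Crowdsensing platforms collect data from ordinary phone users, whose readings are often unreliable. A common safeguard is a *quorum*: at least $m$ participants must sense in every time slot. Han, Zhang and Luo [1] combined this rule with a budget in their BLISS framework. Their policy learns the team with the largest *Revenue-Cost Ratio* (RCR), and their simulations show revenue falling as the quorum rises.

The quorum is a design parameter, which an owner may raise when an application needs more reliable data. One would expect the owner to keep the current team and add one person. With equal prices this is optimal. With unequal prices, a higher quorum changes the trade-off between cheap and productive participants, so the same person may be hired, dismissed and hired again.

We study the total size of this effect, which we call the *turnover*. Each increment could conceivably replace most of the team, so the obvious bound is quadratic in the crowd size $d$. Small examples of non-nested ratio optima are known [3], but we know of no earlier study of their cumulative effect. Our contributions are as follows.

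- For every fixed menu of $K$ prices, we prove that the worst-case turnover per participant tends to exactly $K-1$.
- We show that the order $Kd$ persists up to $K=2^{c\sqrt{\log d}}$, and that no prices force more than $O(d^{5/4})$ dismissals. Applying the best halving-line bounds [4], [5] directly gives only $O(d^{4/3-\varepsilon})$, for an unspecified $\varepsilon>0$.
- When participants must cover distinct sites, we determine the worst case for all $K\ge2$. It is $\Theta(d\min\{K,d^{1/3}\})$, so coverage can be polynomially less stable than a head count.
- For a head count and polynomially bounded integer data, we solve all quorums in $\tilde O(d^{5/4})$ time. Running the linear-time method of [2] once per quorum takes $O(d^2)$.

Sec. II formulates the problem and Sec. III gives the algorithm. Sec. IV contains the bounds and describes the gap that remains. Sec. V reviews related work and Sec. VI concludes. All proofs are in the Appendix.

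## II. Modeling and Problem Formulation

### A. Background and Scenarios

Consider four participants whose (expected revenue, price) pairs are $(10,1)$, $(0,1)$, $(9,3)$ and $(9,3)$. For $m=1,2,3,4$ the best teams are
$$\{1\},\qquad\{1,2\},\qquad\{1,3,4\},\qquad\{1,2,3,4\},$$
with ratios $10$, $5$, $4$ and $3.5$. At $m=2$, participant 2 fills the second seat cheaply. At $m=3$ the attainable ratio is lower, so productive participants are worth their price and participant 2 is dismissed.

### B. Models and Assumptions

As in [1], participant $i$ has a price $p_i>0$, a weight $\omega_i$ and an expected sensing value $\tau_i$. We write $a_i=\omega_i\tau_i\ge0$. Scaling all $a_i$ by one factor changes no optimal team, so the normalization $\tau_i\le1$ is no restriction. The RCR of a nonempty set $S$ is $\sum_{i\in S}a_i\big/\sum_{i\in S}p_i$.

One purpose of a quorum is to cover a sensing area, so we consider two models.

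***Definition 1 (FSE):*** In the *coverage model*, each participant can reach certain sites, and a set is *assignable* if its members can be matched to distinct sites that they reach. In the *head-count model* of [1], every set is assignable. A *Feasible Sensing Engagement* (FSE) for quorum $m$ is an assignable set of size at least $m$.

The head-count model is the special case in which everyone reaches the same $d$ sites. Assignable sets are the independent sets of a matroid [14]. Let $M\le d$ be its rank.

For $m\le M$, let $\eta_m$ be the largest RCR of an FSE, and call an FSE *optimal* if it attains $\eta_m$. The best expected revenue under budget $G$ is $G\eta_m-O(1)$. Hence any policy with $o(G)$ regret spends all but $o(G)$ of its budget, in expectation, on optimal FSEs.

### C. Problem Formulation

***Definition 2 (Turnover):*** The turnover of an instance is the minimum of $\sum_{m<M}|S_m\setminus S_{m+1}|$ over all sequences in which each $S_m$ is an optimal FSE for quorum $m$.

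Ties are thus resolved in the owner's favor. Among instances with at most $d$ participants, we denote the largest turnover by

- $\Lambda_Q(d)$ in the head-count model with prices in a given set $Q$;
- $\Lambda(d,K)$ in the head-count model with at most $K$ distinct prices, and $\Lambda(d)=\Lambda(d,d)$;
- $\Lambda^{\rm cov}(d,K)$ in the coverage model with at most $K$ distinct prices.

Asymptotic statements refer to $d\to\infty$.

## III. Quorum Sweeping Algorithm

### A. Motivations

We use the standard linearization of a ratio [2]. The *surplus* of participant $i$ is the line $\ell_i(\eta)=a_i-\eta p_i$. Let $F_m(\eta)$ be the largest total surplus of an assignable set of size exactly $m$. This function decreases at rate at least $m\min_ip_i$.

***Lemma 1:*** We have $\eta_1\ge\dots\ge\eta_M$, and $\eta_m$ is the unique zero of $F_m$. The optimal FSEs for quorum $m$ are exactly the FSEs of largest total surplus at $\eta_m$.

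The *$\eta$-order* lists participants by decreasing surplus, breaking ties by lower price and then by lower index. The *canonical team* for quorum $m$ consists of the first $m$ participants accepted by the matroid greedy algorithm in the $\eta_m$-order. It is optimal by Lemma 1. Let $t_m$ be the number of dismissals between the canonical teams for $m$ and $m+1$.

Lowering $\eta$ continuously would produce all these teams. It would also process exchanges that are undone before the next $\eta_m$ is reached. Our algorithm pays only for net changes.

### B. Algorithm Details

Algorithm 1 works in the head-count model. It guesses a bound $t$ on the next number of dismissals and finds, by bisection, the best ratio available under that bound. It doubles $t$ until the resulting team is an initial segment of the corresponding order. An *outsider* is a participant not in the current set.

```
Algorithm 1: Quorum Sweep
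Input: integers 0 ≤ a_i ≤ U and 1 ≤ p_i ≤ U
 1  S_0 ← ∅
 2  for m = 0 to d−1 do
 3     for t = 1, 2, 4, ... do
 4        lo ← 0;  hi ← U+1
 5        while hi − lo > 1/(dU)² do
 6           η ← (lo+hi)/2
 7           if RCR(Probe(η,t)) ≥ η then lo ← η else hi ← η
 8        ρ ← RCR(Probe(lo,t));  S ← Probe(ρ,t)
 9        if no outsider precedes a member of S in the ρ-order then break
10     S_{m+1} ← S;  output ρ and the changes from S_m

Function Probe(η,t)             (all comparisons use the η-order)
11  S ← S_m plus the first outsider
12  repeat at most t times:
13     if the first outsider precedes the last member, exchange them
14  return S
```

## IV. Performance Analysis

### A. Upper Bounds and Running Time

***Theorem 1:*** Consider an instance with $d$ participants and $K$ distinct prices.

i) In both models, $\sum_mt_m\le(K-1)d$.

ii) In both models, $\sum_mt_m=O(d^{4/3})$.

iii) In the head-count model, $\sum_mt_m=O(d^{5/4})$. Moreover, for each integer $t\ge1$, only $O((d/t)^{4/3})$ quorums have $t_m\ge t$.

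The idea behind iii) is that $t$ simultaneous dismissals force about $t^2$ crossings among surplus lines near the hiring threshold. Part i) also suggests a practical remedy. If prices lie in $[1,\kappa]$, rounding them down to powers of $1+\varepsilon$ gives teams within a factor $1+\varepsilon$ of optimal, with at most $d\log_{1+\varepsilon}\kappa$ dismissals.

***Theorem 2:*** In the head-count model with integer data at most $U$, Algorithm 1 outputs every $\eta_m$ and the changes between consecutive canonical teams. It uses $O\big(d\min\{K,d^{1/4}\}\log^2d\,\log(dU)\big)$ operations.

### B. Lower Bounds for the Head-Count Model

We first build line arrangements whose top lines change often, and then turn them into crowds.

***Definition 3 (Script):*** A *script* consists of $n$ distinct lines $y=ux+c$, an integer $1\le k<n$, and abscissae $x_0<\dots<x_s$. At each $x_i$, the $k$ highest lines must lie strictly above the rest. Writing $T(x_i)$ for these lines, the *cost* of the script is
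$$\sum_{i=1}^s|T(x_{i-1})\setminus T(x_i)|.$$
A script has *size at most $R$* if $n\le R$, its slopes are positive, its intercepts are nonnegative, and all slopes, intercepts and abscissae are integers of absolute value at most $R$.

Adding the same linear function to all lines preserves the cost. The difficulty in using a script is that the values $\eta_m$ cannot be chosen freely, since the participants determine them. The next lemma overcomes this.

***Lemma 2:*** Consider a script of cost $\gamma>0$ whose slopes lie in $Q\subset(0,\infty)$.

i) If $N$ of its lines have slope above its minimum slope, then $\liminf_{d\to\infty}\Lambda_Q(d)/d\ge\gamma/N$.

ii) If it has $n$ lines and size at most $R$, then $\Lambda_Q(d)\ge d\gamma/(4n)$ for all $d\ge10^3R^7$.

We obtain costly scripts by letting many copies share their horizontal lines.

***Lemma 3:*** Let scripts $\Gamma^-$ and $\Gamma^+$ have costs $\gamma^-$ and $\gamma^+$, the same $k$, and the same set $H$ of horizontal lines. Suppose each has $N$ other lines, with negative slopes in $\Gamma^-$ and positive slopes in $\Gamma^+$.

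For $j=1,\dots,2b$, take a copy of $\Gamma^-$ if $j$ is odd and of $\Gamma^+$ if $j$ is even, shifted horizontally by $\xi_j=(2j-2b-1)X$. Identify the copies of $H$. For large $X$, the union is a script with parameter $k+(b-1)N$ and cost at least $b(\gamma^-+\gamma^+)$.

If the slopes are integers in $[-L,L]$ and the intercepts and abscissae lie in $[-R,R]$, then $X=(L+2)R$ suffices.

Adding one slope at a time gives the sharp constant for any menu. Doubling the number of slopes at each step gives much smaller scripts. The latter recursion is an integer-coordinate variant of the constructions of Tóth [6] and Nivasch [7].

***Lemma 4:*** i) Let $q_1<\dots<q_K$, with $K\ge2$, and let $\delta>0$. There is a script with these slopes, having $B$ lines of slope $q_1$ and $N$ other lines, such that $N,k\in[(1-\delta)B,(1+\delta)B]$ and the cost is at least $(K-1-\delta)B$.

ii) For every integer $D\ge1$, there is a script of size $2^{O(D^2)}$ with slopes in $\{1,\dots,2^D+1\}$ whose cost is at least $2^D/3$ times its number of lines.

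***Theorem 3:*** For every fixed set $Q$ of $K$ positive prices,
$$\lim_{d\to\infty}\frac{\Lambda_Q(d)}{d}=K-1.$$

***Theorem 4:*** There is an absolute constant $c>0$ such that $\Lambda(d,K)=\Theta(Kd)$, uniformly for $2\le K\le2^{c\sqrt{\log d}}$. Together with Theorem 1, this gives
$$d\cdot2^{\Omega(\sqrt{\log d})}\le\Lambda(d)\le O(d^{5/4}).$$

### C. A Tight Bound for the Coverage Model

With site constraints, many exchanges can occur at once at unrelated surplus values. The crossing argument behind Theorem 1 iii) then fails, and so does its conclusion.

***Theorem 5:*** Uniformly for $K\ge2$, we have $\Lambda^{\rm cov}(d,K)=\Theta\big(d\min\{K,d^{1/3}\}\big)$.

### D. The Remaining Gap

We do not determine the order of $\Lambda(d)$. The next theorem explains the obstacle.

For even $n$, a *halving line* of $n$ points, no three collinear, passes through two of them and splits the others equally. Let $h(n)$ be the largest possible number of halving lines. Erdős, Lovász, Simmons and Straus [10] conjectured that $h(n)=n^{1+o(1)}$. We know of no proof even for points on a grid of polynomial size.

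***Theorem 6:*** i) We have $\Lambda(d)\le h(2d)$. The conjecture therefore implies $\Lambda(d)=d^{1+o(1)}$.

ii) If $\Lambda(d)=d^{1+o(1)}$, then for every fixed integer $C\ge1$, any $n$ points of $\{1,\dots,n^C\}^2$, no three collinear, have at most $n^{1+o(1)}$ halving lines.

## V. Related Work

Work on budgeted recruitment has concentrated on learning. The quorum is fixed in [1], and the number of plays is fixed in the budgeted bandits of Zhou and Tomlin [15]. Lee, Chao and Duenyas [16] account for the cost of replacing workers while learning their abilities. The replacements studied here occur even when all abilities are known.

Eppstein and Hirschberg [2] maximize a ratio over subsets of one prescribed size in linear time. Kane and Kane [3] observed, for the equivalent problem of dropping grades, that optima of different sizes need not be nested. A similar effect occurs in capacitated assortment planning [12].

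Our tools come from combinatorial geometry. Dey [4] proved that $h(n)=O(n^{4/3})$, together with the two extensions quoted in the Appendix. A recent preprint [5] lowers the exponent by an unspecified constant, and we do not rely on it. The potential in Theorem 1 i) is the usual slope-rank potential of parametric optimization [13].

Lemma 4 ii) gives no new bound on $h(n)$. Its recursion follows [6], [7], and Kovács and Tóth [8] already obtained the same growth for dense point sets. We give a proof because we need explicit control of the coordinates. The lower bound in Theorem 5 adapts an idea of Eppstein [9], who obtained parametric matroids with many base changes from convex polygons in line arrangements. In those works the parameter moves freely, whereas here it takes only the values $\eta_m$ determined by the instance.

## VI. Conclusion

We have measured how much an optimal crowdsensing team must change as its quorum grows. For each fixed menu of $K$ prices, the worst case is asymptotically $K-1$ dismissals per participant. With unrestricted prices, the turnover is $\Theta(d^{4/3})$ under site coverage. Under a head count it is superlinear and $O(d^{5/4})$, and a near-linear upper bound would settle the halving-line conjecture on polynomial grids.

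## Appendix

In an arrangement of lines in general position, rank the lines from the top at each abscissa. A crossing has *level* $k$ if the lines of ranks $k$ and $k+1$ exchange places there. We use two results of Dey [4].

**(D1)** Among $n$ lines, any $j$ consecutive levels contain $O(n^{4/3}j^{2/3})$ crossings.

**(D2)** Suppose the $n$ elements of a rank-$r$ matroid have weights linear in a parameter and in general position. Then the maximum-weight base undergoes $O(nr^{1/3})$ single exchanges as the parameter varies.

For the lower bounds, note that every sequence of sets satisfies
$$|S_m\setminus S_{m'}|\le\sum_{i=m}^{m'-1}|S_i\setminus S_{i+1}|\qquad(m<m').\tag{1}$$
It therefore suffices to examine selected quorums.

***Proof of Lemma 1:*** Raising $m$ shrinks the family of FSEs, so $\eta_m$ is nonincreasing. At $\eta_m$ every FSE has total surplus at most zero, with equality exactly when it is optimal. Removing a member with the smallest $a_i/p_i$ does not lower the RCR. Hence some optimal FSE has size $m$, and $F_m(\eta_m)=0$. The zero is unique because $F_m$ is strictly decreasing. □

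***Proof of Theorem 1:*** i) Number the prices $0,\dots,K-1$ in increasing order. The potential of a team is the sum of its members' price numbers, which lies in $[0,(K-1)d]$.

As $\eta$ decreases, a participant can overtake only strictly cheaper ones. So the $\eta_m$-order can be turned into the $\eta_{m+1}$-order by adjacent transpositions, each advancing the more expensive participant.

Consider the matroid truncated to rank $m$. An element belongs to its greedy base exactly when it is not spanned by its predecessors. A transposition therefore either preserves the base or replaces the cheaper element by the more expensive one. Each replacement raises the potential by at least one. Adding the $(m+1)$-st member afterwards does not lower it. Summing over $m$ proves i).

ii) Choose $\eta'_1>\dots>\eta'_M$ with each $\eta'_m$ slightly above $\eta_m$. Separate identical surplus lines slightly in favor of the lower index. The height order at $\eta'_m$ is now strict and equals the $\eta_m$-order.

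Add $M-1$ steep lines. The $j$-th lies above all surplus lines at $\eta'_1,\dots,\eta'_j$ and below them at $\eta'_{j+1},\dots,\eta'_M$. Perturb all lines into general position, preserving these comparisons.

Call a set of lines independent if it has at most $M$ elements and its original participants are assignable. This defines a matroid. Its maximum-weight base $T_m$ at $\eta'_m$ consists of $M-m$ steep lines and the canonical team for $m$. Thus
$$|T_m\setminus T_{m+1}|=t_m+1,\tag{2}$$
and (D2) proves ii).

iii) In the head-count model, $T_m$ consists of the $d$ highest of these $2d-1$ lines. Fix $1\le t<d$, and call a crossing *central* if its level is in $[d-t+1,d+t-1]$.

Suppose $t_m\ge t$, and take a line in $T_m\setminus T_{m+1}$. We claim that it has at least $t$ central crossings between $\eta'_m$ and $\eta'_{m+1}$. Its rank starts at most $d$ and ends above $d$, and there are three cases.

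- Its rank stays in $[d-t+1,d+t]$. Then all its crossings are central, including those with the $t_m+1$ lines of $T_{m+1}\setminus T_m$.
- Its rank is at most $d-t$ somewhere. Then it has a crossing at each level $d-t+1,\dots,d$.
- Its rank exceeds $d+t$ somewhere. Then it has a crossing at each level $d,\dots,d+t-1$.

Each crossing lies on two lines, and the intervals for different $m$ have disjoint interiors. By (D1),
$$\frac t2\sum_{m:\,t_m\ge t}t_m=O(d^{4/3}t^{2/3}).$$
Hence $O((d/t)^{4/3})$ quorums have $t_m\ge t$, and
$$\sum_mt_m\le dt+O(d^{4/3}t^{-1/3}).$$
Taking $t=\lceil d^{1/4}\rceil$ completes the proof. □

***Proof of Theorem 2:*** Assume inductively that $S_m$ is canonical. Let $\mathcal F_t$ be the family of $(m+1)$-sets omitting at most $t$ members of $S_m$, and let $\rho^*$ be its largest RCR.

At a given $\eta$, a best set with exactly $j$ dismissals drops the last $j$ members and adds the first $j+1$ outsiders. The gain from increasing $j$ by one is nonincreasing in $j$. Probe visits these sets in order, so it maximizes total surplus over $\mathcal F_t$.

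The bisection therefore maintains $lo\le\rho^*<hi$, and Probe$(lo,t)$ has RCR in $[lo,\rho^*]$. Distinct RCRs differ by at least $(dU)^{-2}$, so line 8 obtains $\rho=\rho^*$. The set $S$ then has total surplus zero at $\rho$.

If the test in line 9 succeeds, then $F_{m+1}(\rho)=0$, so $\rho=\eta_{m+1}$ and $S$ is canonical. If $t\ge t_m$ (with $t_0=0$), then $\mathcal F_t$ contains the next canonical team. In that case $\rho=\eta_{m+1}$, Probe reaches that team after $t_m$ exchanges, and the test succeeds.

Store the points $(p_i,a_i)$ of members and of outsiders in two dynamic convex hulls, keeping coincident points in a search tree by index. Updates and extreme-point queries take $O(\log^2d)$ time [11], and a tie along a hull edge is resolved at an endpoint. A probe and its undoing thus cost $O(t\log^2d)$. Quorum $m+1$ costs $O((1+t_m)\log^2d\,\log(dU))$ in total. Now apply Theorem 1. □

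***Proof of Lemma 2:*** *Construction.* Add a constant, if necessary, to make all intercepts nonnegative. Let $q$ be the minimum slope, shared by $B$ lines. Let $\Pi>Nq$ be the sum of the other $N$ slopes. Fix $J\ge1$ and define
$$\theta_1=1,\qquad\theta_{j+1}=\theta_j\Big(1-\frac{Nq}{kq+j\Pi}\Big).$$
These numbers are positive and strictly decreasing. Induction on $j$ gives
$$\big(kq+(j-1)\Pi\big)\theta_j=kq+(\Pi-Nq)\sum_{i<j}\theta_i.\tag{3}$$

Let $w$ be a large integer and $\epsilon=w^{-1/2}$. Create $1+w(B+JN)$ participants:

- one *star*, with price $q$ and value $wkq$;
- a *pool*, with $w$ participants of price $q$ and value $\epsilon c$ for each line $qx+c$;
- for each $j\le J$, a *stage* $j$, with $w$ participants of price $u$ and value $(u-q)\theta_j+\epsilon c$ for each line $ux+c$ with $u>q$.

Fix $j$, and call the pool and stage $j$ *current*. At $\eta=\theta_j-\epsilon x$, a current participant made from the line $ux+c$ has surplus
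$$-q\theta_j+\epsilon(ux+c).\tag{4}$$
A participant of stage $i$ has the additional term $(u-q)(\theta_i-\theta_j)$. For bounded $x$ and large $w$, the order is therefore: the star, the earlier stages, the current participants in the order of their lines at $x$, and the later stages.

Put $m_j=1+w((j-1)N+k)$. For a script abscissa $x$, the first $m_j$ participants form the *ideal team* $I(j,x)$. It contains the star, the earlier stages and the current copies of $T(x)$.

*Finding a quorum whose optimum is nearly ideal.* Implied constants below depend on the script and $J$ only. Fix a script abscissa $x$ and let $\eta=\theta_j-\epsilon x$.

With $\epsilon$ replaced by zero, (3) shows that $I(j,x)$ has total surplus $-q\theta_j$. Restoring $\epsilon$ changes each of its $O(w)$ terms by $O(\epsilon)$. Hence $|F_{m_j}(\eta)|=O(\sqrt w)$.

For $|m-m_j|<w$, the participant of rank $m+1$ is current, because $1\le k<n$. By (4),
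$$-2q\le F_{m+1}(\eta)-F_m(\eta)\le-q\theta_j/2.$$
So some $m=m_j+O(\sqrt w)$ satisfies $0\le F_m(\eta)\le2q$. Since $F_m$ decreases at rate at least $mq\ge wq/2$, we get $0\le\eta_m-\eta\le4/w$. Equivalently,
$$\eta_m=\theta_j-\epsilon x',\qquad|x'-x|\le4/\sqrt w.\tag{5}$$

For large $w$, the lines of $T(x)$ are still strictly highest at $x'$. So $I(j,x)$ lies strictly above everyone else at $\eta_m$. All participants of rank greater than $m$ have negative surplus there. By Lemma 1, every optimal FSE for this quorum consists of $m$ highest participants. It therefore differs from $I(j,x)$ in exactly $|m-m_j|$ participants.

*Part i).* By (5), the selected values $\eta_m$ decrease strictly as $(j,x)$ increases lexicographically. The selected quorums therefore increase. By (1), the turnover is at least $Jw\gamma-O(\sqrt w)$. Taking $w=\lfloor(d-1)/(B+JN)\rfloor$ gives
$$\liminf_{d\to\infty}\frac{\Lambda_Q(d)}d\ge\frac{J\gamma}{B+JN}.$$
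Let $J\to\infty$.

*Part ii).* Take $J=1$ and $w=\lfloor(d-1)/n\rfloor$. Then $w\ge d/(2n)$ and $\sqrt w\ge28R^3$. We check that this $w$ is large enough.

At script abscissae, $|ux+c|\le2R^2$. There, and within distance $1/R$ of them, every surplus other than the star's lies in $[-2q,-q/2]$. Since $m_1\le wR$ and $1\le q\le R$,
$$|F_{m_1}(\eta)|\le3R^3\sqrt w,\qquad|m-m_1|\le7R^3\sqrt w\le w/4.$$
In (5) we have $|x'-x|<1/R$. At $x$, the lines of $T(x)$ exceed the others by at least one, and slopes differ by less than $R$. So these lines remain strictly highest at $x'$.

A script step of cost $t\ge1$ thus forces at least $tw-w/2\ge tw/2$ dismissals. The turnover is at least $w\gamma/2\ge d\gamma/(4n)$. □

***Proof of Lemma 3:*** Consider an abscissa of copy $j$. The lines of this copy, including $H$, have heights bounded independently of $X$.

For large $X$, the $N$ sloped lines of another copy $i$ lie above all of them if $i<j$ and $i$ is even, or if $i>j$ and $i$ is odd. Otherwise they lie below all of them. The number of copies above is
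$$\lfloor(j-1)/2\rfloor+b-\lceil j/2\rceil=b-1.$$
The highest $k+(b-1)N$ lines are therefore those of these $b-1$ copies together with the highest $k$ lines of copy $j$. Each copy contributes its full cost. The same separation shows that sloped lines from different copies are distinct.

For the last assertion, the lines of copy $j$ have absolute height at most $(L+1)R$. The other sloped lines have absolute height at least $2X-2R=(2L+2)R$, with the signs described above. Also $X>R$, so the abscissae of successive copies occur in order. □

***Proof of Lemma 4:*** i) For $K=2$, take two crossing lines, $k=1$, and one abscissa on each side of the crossing.

For $K>2$, take a script for $q_2,\dots,q_K$ with a small tolerance $\delta'$ and parameters $B,N,k$. Subtract $q_2x$ from its lines to obtain $\Gamma^+$, which has a set $H$ of $B$ horizontal lines. Let $\Gamma^-$ consist of $H$ and $N$ distinct lines of slope $q_1-q_2$. Give it the same $k$ and two abscissae, one to the left and one to the right of all crossings. Its cost is
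$$\min\{k,N\}-\max\{k-B,0\}\ge(1-2\delta')B.$$
Apply Lemma 3 and add $q_2x$ back. The new script has parameters
$$B'=bN,\qquad N'=bN+B,\qquad k'=k+(b-1)N,$$
and cost at least $b(K-1-3\delta')B$. Taking $\delta'$ small and $b$ large proves the claim.

ii) Put $b=2^D$. We construct scripts $\Gamma_0,\dots,\Gamma_D$ with integer data such that:

- the slopes of $\Gamma_g$ lie in $\{-2^g,-2^g+2,\dots,2^g\}$;
- its lines of slope $2^g$ and its lines of slope $-2^g$ have the same intercept set $C_g$, of size $b^g$;
- it has $n_g=2b^g+(2^g-1)b^{g-1}$ lines and cost at least $(2b)^g$.

For $\Gamma_0$, take $y=\pm x$, $k=1$ and abscissae $\pm1$. Given $\Gamma_g$, add $\pm2^gx$ to its lines to obtain $\Gamma^\pm$. Both have the horizontal lines $y=c$ for $c\in C_g$. Let $\Gamma_{g+1}$ be the result of Lemma 3, with the explicit choice of $X$.

Its lines of slope $2^{g+1}$ have intercepts $c-2^{g+1}\xi_j$, with $c\in C_g$ and $j$ even. Those of slope $-2^{g+1}$ have intercepts $c+2^{g+1}\xi_j$, with $j$ odd. These sets agree, because $j\mapsto2b+1-j$ reverses parity and negates $\xi_j$. The number of lines is $b^g+2b(n_g-b^g)=n_{g+1}$, and the cost is at least $(2b)^{g+1}$.

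Let $R_g$ bound the absolute values of the intercepts and abscissae, with $R_0=1$. With $L=2^{g+1}\le2^D$ and $X=(L+2)R_g$, we may take $R_{g+1}=4bL^2R_g$. Thus $R_D\le2^{3D^2+2D}$. Moreover $n_D\le3b^D$, so the cost is at least $2^Dn_D/3$.

Finally, halve the slopes, double the abscissae, and add $(2^{D-1}+1)x+R_D$ to every line. This gives the required slopes and size. □

***Proof of Theorem 3:*** Theorem 1 i) gives the upper bound and settles $K=1$. For $K\ge2$, Lemmas 4 i) and 2 i) give
$$\liminf_{d\to\infty}\frac{\Lambda_Q(d)}d\ge\frac{K-1-\delta}{1+\delta}$$
for every small $\delta>0$. □

***Proof of Theorem 4:*** The upper bounds are in Theorem 1, and Theorem 3 covers $K=2$. Let the size in Lemma 4 ii) be at most $2^{CD^2}$. For $K\ge3$ and large $d$, take the largest $D\ge1$ with $2^D+1\le K$ and $10^3\,2^{7CD^2}\le d$. Then $2^D=\Omega(\min\{K,2^{c\sqrt{\log d}}\})$ for an absolute $c>0$. Lemma 2 ii) gives $\Lambda(d,K)\ge2^Dd/12$. □

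***Proof of Theorem 5:*** The upper bound follows from Theorem 1 i) and ii). For $K\in\{2,3\}$, the lower bound follows from Theorem 3. Otherwise let
$$L=\min\{K,\lfloor(d/56)^{1/3}\rfloor\},\qquad Y=\lfloor d/(28L)\rfloor,\qquad\epsilon=4/(LY).$$
For large $d$ we have $L\ge4$ and $Y\ge2L^2$.

*Construction.* Create $LY$ *main sites* $(e,y)$, for integers $0\le e<L$ and $Y<y\le2Y$. For each price $u\in\{1,\dots,L\}$, site $(e,y)$ has one candidate, named $(u,v)$ with $v=y-ue\in[1,2Y]$. Its value is
$$u+\epsilon(Lv-u^2/2)>0.$$
For $1<u<L$, candidates with the same name are one *shared* participant. For $u\in\{1,L\}$, each site has its own candidate. A participant reaches exactly the sites for which it is a candidate.

Add $24LY$ *fillers* of price 1 and value 0, each reaching only a private site. There are at most $28LY\le d$ participants, with $L\le K$ distinct prices.

*Best candidates.* Let $0\le x\le L^2$ and $\eta=1-\epsilon x$, so that $\eta\in[1/2,1]$. With $r=x-eL$, the candidate of price $u$ for site $(e,y)$ has surplus
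$$\epsilon\big(ux+Lv-u^2/2\big)=\epsilon\big(Ly+r^2/2-(u-r)^2/2\big).\tag{6}$$
The left side is positive for $u=1$, and it is always at most $\epsilon(L^3+2LY)\le12$.

Now let $x\in\{1,\dots,L^2\}$. By (6), throughout $[x-1/4,x]$ the unique best candidate of site $(e,y)$ has price $x-eL$ clipped to $[1,L]$. For at most one $e$ is this a shared participant, and different $y$ then give different participants. So the best candidates are distinct and form an assignable set $A_x$.

An assignable set of size at least $LY+z$ has at most one member per main site and at least $z$ fillers. Best candidates have positive surplus and fillers have negative surplus. On this interval, for $0\le z\le24LY$, the surplus-maximizing FSEs for quorum $LY+z$ are therefore exactly $A_x$ plus $z$ fillers.

*Selecting quorums.* Let $\Phi\in(0,12LY]$ be the total surplus of $A_x$ at $\eta=1-\epsilon x$. Take $z=\lfloor\Phi/\eta\rfloor\le24LY$ and $m=LY+z$. Then $0\le F_m(\eta)<1$, so
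$$0\le\eta_m-\eta\le1/(LY)=\epsilon/4.$$
Thus $\eta_m=1-\epsilon x'$ for some $x'\in[x-1/4,x]$. By Lemma 1, every optimal FSE for $m$ is $A_x$ plus fillers. The selected $\eta_m$ decrease strictly with $x$, so the selected quorums increase.

If $x=eL+r$ with $2\le r\le L-1$, then $A_x$ contains $Y$ shared participants of price $r$, and $A_{x+1}$ contains none of that price. By (1), the turnover is at least
$$L(L-2)Y\ge(L-2)d/56.\qquad\square$$

***Proof of Theorem 6:*** We identify the line $y=ux+c$ with the point $(u,c)$. For $n$ points with no three collinear, the nonvertical halving lines correspond to the crossings of level $n/2$.

i) By (2), the $2d-1$ lines in the proof of Theorem 1 have at least $\sum_mt_m$ crossings of level $d$. Add one line below all crossings. This gives $2d$ points with at least that many halving lines.

ii) Suppose the grid set has $\gamma$ nonvertical halving lines. At most one further halving line is vertical. The corresponding crossings lie on one level, so they have distinct abscissae. These are fractions with numerator and denominator at most $n^C$ in absolute value, and so differ by at least $n^{-2C}$.

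Multiply all intercepts by $3n^{2C}$. We can then choose an integer abscissa before the first of these crossings, between any two consecutive ones, and after the last. This gives a script with $k=n/2$, cost $\gamma$ and size $R=n^{O(C)}$. For $d=10^3R^7$, Lemma 2 ii) yields
$$\gamma\le4n\,\Lambda(d)/d=n\cdot d^{o(1)}=n^{1+o(1)}.\qquad\square$$
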